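\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb}
\usepackage[authoryear,round]{natbib}

\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\operatorname{\mathbb E}}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\one}{\mathbf 1}
\newcommand{\ii}{\mathbf i}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\TW}{\mathrm{TW}}
\newcommand{\sT}{\mathsf T}
\newcommand{\sU}{\mathsf U}

\newtheorem{Th}{Theorem}[section]
\newtheorem{propo}[Th]{Proposition}
\newtheorem{coro}[Th]{Corollary}
\newtheorem{lem}[Th]{Lemma}
\theoremstyle{definition}
\newtheorem{rmk}[Th]{Remark}
\newtheorem{Def}[Th]{Definition}
\newtheorem{Ass}[Th]{Assumption}

\begin{document}

\title[Nearly bipartite noise and the $F_2$ law]{Nearly Bipartite Noise Breaks the $F_2$ Law\\ in Skew-Symmetric Factor Models}
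\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a real skew-symmetric factor model with i.i.d.\ Gaussian noise, the largest non-outlier eigenvalue follows the Tracy--Widom law $F_2$ of complex Hermitian matrices. We determine how far this extends to unequal variances. The noise entries are independent, symmetric and uniformly sub-exponential, their normalized variances form a stochastic matrix $P$, and there are finitely many factors, none of them critical. The leading non-outlier eigenvalues have the joint limit of the Gaussian unitary ensemble if and only if the spectral gaps of $P$ at $+1$ and at $-1$ are both much larger than $n^{-1/3}$. Suppose that the gap at $+1$ has this property. Then $F_2$ holds for the largest non-outlier if and only if the gap at $-1$ has it too. If that gap is instead $(\tau+o(1))n^{-1/3}$ with $\tau<\infty$, the limit is the orthogonal--unitary crossover law with parameter $\tau$, and an $F_2$ test of nominal level $\alpha$ has limiting size $\alpha^{1/2+o(1)}$ as $\alpha\to0$. The failure occurs in incomplete tournaments and in migration effectiveness matrices generated by a two-class gravity model.
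\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation}
Net flows and margins in pairwise comparisons are recorded in real skew-symmetric matrices. \citet{BEF} model such a matrix as
\begin{equation}\label{eq:model}
X_n=S_n+\frac1{\sqrt n}\mathcal E_n,\qquad S_n=\sum_{j=1}^r\theta_j\bigl(u_jv_j^\top-v_ju_j^\top\bigr),
\end{equation}
where $\mathcal E_n$ is skew-symmetric noise. For i.i.d.\ Gaussian noise they prove that the largest non-outlier eigenvalue of $\ii X_n$ follows the Tracy--Widom law $F_2$, although the data are real. They use this limit to test for factors, and they name unequal variances among the extensions that applications require.

Some restriction on the variances is needed. Split the items into two equal groups, and suppose that only pairs from different groups carry noise. The positive eigenvalues of $\ii\mathcal E_n$ are then the singular values of a real square matrix. The semicircle law still holds, but for Gaussian entries the edge law is $F_1$ \citep{Johnstone}. In this paper we locate the boundary between the two behaviours and find the limit on the boundary.

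\subsection{A sharp threshold}
We consider independent, symmetric, uniformly sub-exponential noise entries with variances $nP_{k\ell}$, where $P$ is a symmetric stochastic matrix. Thus all items carry the same total noise, but it can be spread unevenly over their partners. Let $1=\gamma_1\ge\dots\ge\gamma_n$ be the eigenvalues of $P$, and put
\begin{equation}\label{eq:gaps}
\tau_n^+=n^{1/3}(1-\gamma_2),\qquad \tau_n^-=n^{1/3}(1+\gamma_n).
\end{equation}
The first number is small when the noise nearly splits into unconnected groups. The second is small when it is nearly bipartite.

Suppose that no factor is critical. Theorem~\ref{thm:iff} shows that the leading non-outliers have the joint limit of the Gaussian unitary ensemble (GUE) if and only if $\tau_n^+\to\infty$ and $\tau_n^-\to\infty$. Theorem~\ref{thm:cross} treats the case $\tau_n^+\to\infty$, $\tau_n^-\to\tau$. The limit then depends on the whole profile only through $\tau$. It runs through the crossover from the Gaussian orthogonal ensemble (GOE) at $\tau=0$ to the GUE at $\tau=\infty$. The role of $\tau_n^-$ is a consequence of skew-symmetry: a real symmetric matrix built from the same entries has GOE edge statistics whenever $\tau_n^+\to\infty$.

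\subsection{Consequences for testing}
For every finite $\tau$, the right tail of the limit has the exponent of $F_1$, which is half that of $F_2$. A small $p$-value computed from $F_2$ is therefore roughly the square of the correct one. The bulk and the outlier locations give no warning, since their limits do not depend on $P$.

Within our class, the $F_2$ law is guaranteed if no variance exceeds $2-\delta_n$ times the average, where $\delta_n\gg n^{-1/3}$. Neither the constant $2$ nor the rate can be improved. In a regular tournament with fair outcomes, $F_2$ is guaranteed if each player meets $n/2+d_n$ opponents with $d_n\gg n^{2/3}$, and it can fail when $d_n$ is of order $n^{2/3}$. We also show that the net-to-gross normalization in the migration study of \citet{BEF} can by itself make the noise nearly bipartite.

\subsection{Relation to existing theory}
The closest general result is that of \citet{LZ1}. They prove edge universality for real symmetric matrices, and for complex ones whose off-diagonal entries satisfy $\E W_{k\ell}^2=0$, when the Markov chain of the variance profile mixes in time $o(n^{1/3})$. \citet{LZ2} study the critical statistics produced by slower mixing. That $\tau_n^+$ matters is in line with these papers, which also allow much sparser profiles than ours. Here the entries are purely imaginary, and the main case is a chain that fails to mix only because it is nearly periodic. For other aspects of skew-symmetric noise and of bipartite profiles, see \citet{SS} and \citet{AEK}.

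The crossover family itself is classical. It was introduced by \citet{PM}, and its edge correlations were computed by \citet{FNH}. Its universality is the subject of \citet{MP}, and an inhomogeneous version is discussed in \citet[Section~7.1.7]{LZ1}. In the classical ensemble the transition is tuned by the ratio $\E W_{k\ell}^2/\E|W_{k\ell}|^2$. In our model this ratio always equals $-1$, and the transition is tuned by the smallest eigenvalue of the profile. The two endpoints correspond to the symmetry classes BDI and D; see \citet{AZ}. To our knowledge, the criterion, the identification of $\tau$ and the consequences for testing are new.

The proofs use the moment method at the edge \citep{Soshnikov}, with the reduction to cubic diagrams of \citet{Okounkov} and the Chebyshev polynomials of \citet{FS}. Lemma~\ref{lem:fold} extends a Gaussian identity of \citet[Proposition~2.5]{LZ1} to general entries. We bound the higher cumulants without comparing an entry with its own standard deviation, which the migration example requires. We then separate the oscillating and non-oscillating parts of the powers of $P$. The signal is added by proving an eigenvalue sticking property of the kind established for Wigner matrices by \citet{KY}.

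\subsection{Outline of the paper}
Section~\ref{sec:setting} gives the assumptions, and Section~\ref{sec:results} states the results. Section~\ref{sec:examples} contains the two examples, and Section~\ref{sec:conclusion} lists what is left open. The proofs are in Appendices~\ref{app:prelim}--\ref{app:signal}.

\smallskip
\noindent\textit{Notation.} We put $[n]=\{1,\dots,n\}$, and $\Rightarrow$ is convergence in distribution. For sequences indexed by $j\ge1$ it refers to all finite-dimensional distributions. The variable $\TW_\beta$ has distribution function $F_\beta$. We write $a_n\gg b_n$ if $a_n/b_n\to\infty$. Constants $C$ do not depend on $n$ and may change from line to line.

\section{Setting}\label{sec:setting}

We observe \eqref{eq:model}, with the noise level normalized to one.

\begin{Ass}\label{ass:noise}
There is a constant $K\ge1$ with the following properties. The entries $\eps_{k\ell}$, $k<\ell$, of the real skew-symmetric matrix $\mathcal E_n$ are independent and symmetrically distributed, and $\E e^{|\eps_{k\ell}|/K}\le2$. Their laws may depend on $n$. Moreover $\Var\eps_{k\ell}=nP_{k\ell}$ for $k<\ell$, where $P=P_n$ is symmetric, has entries in $[0,K/n]$, and has all row sums equal to one.
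\end{Ass}

The diagonal of $P$ enters only through the row sums. Identically distributed entries of variance one correspond to $P=\one\one^\top/n$.

\begin{Ass}\label{ass:signal}
The number $r\ge0$ and the strengths $\theta_1\ge\dots\ge\theta_r>0$ are fixed, and no $\theta_j$ equals $1$. The vectors $u_1,v_1,\dots,u_r,v_r\in\R^n$ are deterministic and orthonormal.
\end{Ass}

Let $W_n=\ii\mathcal E_n/\sqrt n$ and $H_n=\ii X_n$, with eigenvalues $\xi_1\ge\dots\ge\xi_n$ and $\lambda_1\ge\dots\ge\lambda_n$. With $m=\#\{j:\theta_j>1\}$, the rescaled non-outliers are
\[
\Lambda_j=n^{2/3}(\lambda_{m+j}-2),\qquad j\ge1 .
\]

The limits are defined through Gaussian matrices. Take independent GOE and GUE matrices of size $n$ with off-diagonal variance $1/n$, and form
\begin{equation}\label{eq:PM}
\sqrt{\rho_n}\,\mathrm{GOE}+\sqrt{1-\rho_n}\,\mathrm{GUE},\qquad \rho_n\in[0,1],\quad n^{1/3}(1-\rho_n)\to\tau\in[0,\infty].
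\end{equation}
Its ordered eigenvalues, centered at $2$ and multiplied by $n^{2/3}$, converge in distribution to a sequence $\chi^\tau=(\chi_1^\tau\ge\chi_2^\tau\ge\cdots)$. This is the edge process of \citet{FNH}; its existence also follows from Proposition~\ref{prop:limit}. The sequences $\chi^0$ and $\chi^\infty$ are the GOE and GUE limits, so $\chi_1^0$ has law $F_1$ and $\chi_1^\infty$ has law $F_2$ \citep{TW94,TW96}.

\section{Eigenvalue asymptotics}\label{sec:results}

\subsection{First-order asymptotics}
The limiting locations found by \citet{BEF} are unaffected by the profile.

\begin{propo}\label{prop:first}
Under Assumptions~\ref{ass:noise} and~\ref{ass:signal}, the empirical spectral distribution of $H_n$ converges in probability to the semicircle law on $[-2,2]$. Moreover $\lambda_j\to\theta_j+\theta_j^{-1}$ in probability for $j\le m$, and $\Lambda_j$ is tight for each $j\ge1$.
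\end{propo}

\subsection{Second-order asymptotics}
Recall the rescaled gaps \eqref{eq:gaps}.

\begin{Th}\label{thm:iff}
Under Assumptions~\ref{ass:noise} and~\ref{ass:signal},
\[
(\Lambda_j)_{j\ge1}\Rightarrow\chi^\infty\qquad\text{if and only if}\qquad \min(\tau_n^+,\tau_n^-)\to\infty .
\]
\end{Th}

\begin{Th}\label{thm:cross}
Let Assumptions~\ref{ass:noise} and~\ref{ass:signal} hold, and let $\tau_n^+\to\infty$.
\begin{enumerate}
\item[(i)] If $\tau_n^-\to\tau\in[0,\infty]$, then $(\Lambda_j)_{j\ge1}\Rightarrow\chi^\tau$. In particular, $\Lambda_1\Rightarrow\TW_1$ if $\tau=0$.
\item[(ii)] As $x\to\infty$,
\[
-\frac{\log\P(\chi_1^\tau>x)}{x^{3/2}}\longrightarrow
\begin{cases}2/3,&0\le\tau<\infty,\\ 4/3,&\tau=\infty.\end{cases}
\]
\item[(iii)] $\Lambda_1\Rightarrow\TW_2$ if and only if $\tau_n^-\to\infty$.
\end{enumerate}
\end{Th}

The cases $\tau=0$ and $\tau=\infty$ of (ii) are the known tails of $F_1$ and $F_2$ \citep[Theorem~1.3]{RRV}.

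\smallskip
\noindent\textit{Why the smallest eigenvalue matters.}
Moments at the edge are sums over closed walks that traverse paths of length $w\asymp n^{1/3}$ twice. A path traversed in opposite directions has weight $P^w$. The GOE differs from the GUE by the paths traversed twice in the same direction. Under skew-symmetry such a path has weight $(-P)^w$. The eigenvalue $1$ of $P$ contributes $(-1)^w$, which cancels on summing over $w$; this is the source of the $F_2$ law. An eigenvalue $-1+\tau n^{-1/3}$ contributes about $e^{-\tau w/n^{1/3}}$, which does not cancel.

\begin{rmk}\label{rmk:sym}
Form the real symmetric matrix with entries $\eps_{k\ell}/\sqrt n$ above the diagonal and independent $\mathcal N(0,2P_{kk})$ entries on it. If $\tau_n^+\to\infty$, its rescaled top eigenvalues converge to $\chi^0$, whatever the behaviour of $\tau_n^-$. The proof is in Appendix~\ref{app:main}.
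\end{rmk}

\subsection{Testing}
The test of \citet{BEF} rejects the hypothesis that all factors are subcritical when $n^{2/3}(\lambda_1/\widehat\sigma-2)$ exceeds the $(1-\alpha)$-quantile of $F_2$. We take $\widehat\sigma^2$ to be the mean of the $\lambda_j^2$ after a fixed number of extreme pairs has been removed.

\begin{coro}\label{cor:test}
Let Assumptions~\ref{ass:noise} and~\ref{ass:signal} hold with $m=0$, $\tau_n^+\to\infty$ and $\tau_n^-\to\tau$. If $\tau=\infty$, the rejection probability tends to $\alpha$. If $\tau<\infty$, its lower and upper limits as $n\to\infty$ are both $\alpha^{1/2+o(1)}$ as $\alpha\to0$.
\end{coro}

For $\tau=0$ and $\alpha=0.05$, the limiting size is the mass of $F_1$ above $-0.23$, which is about $0.21$. The next result gives the best conditions for $F_2$ that involve only the largest or only the smallest variance.

\begin{coro}\label{cor:two}
Let Assumptions~\ref{ass:noise} and~\ref{ass:signal} hold, and let $\delta_n\gg n^{-1/3}$. Then $\Lambda_1\Rightarrow\TW_2$ if
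\[
\max_{k,\ell}nP_{k\ell}\le2-\delta_n\qquad\text{or}\qquad\min_{k\ne\ell}nP_{k\ell}\ge\delta_n .
\]
For each $c>0$ there is Gaussian noise, defined for large even $n$, that satisfies Assumption~\ref{ass:noise} and both inequalities with $\delta_n=cn^{-1/3}$, and for which $\Lambda_1\Rightarrow\chi_1^c$. This limit is not $\TW_2$.
\end{coro}

\begin{rmk}[The gaps can be estimated]
Let $\widehat P$ have entries $(X_n)_{k\ell}^2$, and suppose in addition that $\max_{k,\ell}|(S_n)_{k\ell}|=o(n^{-1/3})$. With $\circ$ denoting the entrywise product,
\[
\widehat P-P=\bigl(n^{-1}\mathcal E_n\circ\mathcal E_n-P\bigr)+2n^{-1/2}S_n\circ\mathcal E_n+S_n\circ S_n .
\]
An $n\times n$ matrix of independent centered entries with bounded fourth moments has expected norm $O(\sqrt n)$ \citep{Latala}. Applied to the two triangles, this shows that the first term has norm $O_\P(n^{-1/2})$. The other two have Frobenius norms $O_\P(n^{-1/2}\log n)$ and $o(n^{-1/3})$. By Weyl's inequality, using $\widehat P$ in \eqref{eq:gaps} changes $\tau_n^\pm$ by $o_\P(1)$.
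\end{rmk}

\section{Illustrations}\label{sec:examples}

Neither example contains a signal, so every rejection is a false one.

\subsection{Incomplete tournaments}
Let the schedule of $n$ players be a $d$-regular graph with $d\ge n/2$. Decide each match by a fair coin and record it as $\pm\sqrt{n/d}$. Then $P$ is the adjacency matrix divided by $d$, and $\max nP_{k\ell}=2-(2d-n)/d$. By Corollary~\ref{cor:two}, the $F_2$ law holds for every schedule with $d-n/2\gg n^{2/3}$.

Now take two leagues of size $n/2$. Each player meets the whole other league and $d'\sim cn^{2/3}$ members of their own, so $d=n/2+d'$. The vector that equals $\pm1$ on the two leagues has eigenvalue $-1+2d'/d$. The remaining nontrivial eigenvalues have modulus at most $d'/d$. Hence $\tau_n^+\to\infty$, $\tau_n^-\to4c$, and $\Lambda_1\Rightarrow\chi_1^{4c}$.

\subsection{Migration effectiveness}
\citet{BEF} analyze the ratios $(F_{k\ell}-F_{\ell k})/(F_{k\ell}+F_{\ell k})$, where $F_{k\ell}$ is the flow from area $k$ to area $\ell$ and $0/0=0$. Consider a gravity model in which the flows are independent Poisson variables with means $\mu z_kz_\ell/2$. The ratios for $k<\ell$ are independent, symmetric and bounded. Given a gross flow $G\ge1$, the ratio has variance $1/G$. Its unconditional variance is therefore $\mathsf v(\mu z_kz_\ell)$, where
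\[
\mathsf v(y)=e^{-y}\sum_{g\ge1}\frac{y^g}{g\cdot g!},\qquad \mathsf v(y)\sim y\quad(y\to0),\qquad \mathsf v(y)\sim y^{-1}\quad(y\to\infty).
\]
Two large areas produce little noise because their flows average out. Two small areas produce little noise because they rarely exchange anyone. The noise is thus concentrated on pairs of unequal size.

To make this exact, let half of the areas have $z_k=R^{1/2}$ and the other half $z_k=R^{-1/2}$, where $R=R_n\to\infty$. For fixed $\mu$ we have $\mathsf v(\mu/R)/\mathsf v(\mu R)\to\mu^2$. By continuity we can choose $\mu=\mu_n\to1$ so that these two variances have a common value $\mathsf v_0\sim1/R$. Put $\mathsf v_1=\mathsf v(\mu_n)$ and divide the ratios by $\sqrt{(\mathsf v_0+\mathsf v_1)/2}$. Assumption~\ref{ass:noise} then holds with a profile of rank two, for which $\gamma_2=0$ and
\[
\tau_n^-=\frac{2n^{1/3}\mathsf v_0}{\mathsf v_0+\mathsf v_1}\sim\frac{2}{\mathsf v(1)}\,\frac{n^{1/3}}{R},\qquad \mathsf v(1)\approx0.485 .
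\]
In this model the $F_2$ law holds if and only if the size ratio satisfies $R=o(n^{1/3})$, and the limit is $F_1$ if $R\gg n^{1/3}$. The model is stylized, and we draw no conclusion about the Census data.

\section{Conclusion}\label{sec:conclusion}

Under our assumptions, real skew-symmetric noise has the edge statistics of complex noise exactly when its variance profile is far, on the scale $n^{-1/3}$, from being disconnected and from being bipartite. Three questions are left open. The equivalence for the single eigenvalue $\Lambda_1$ is proved only when $\tau_n^+\to\infty$; without that condition our criterion concerns the joint law. Unequal row sums change the bulk and are not covered. Finally, we have not studied how the profile affects the fluctuations of the outliers.

\appendix

\section{Preliminaries and general estimates}\label{app:prelim}

\subsection{Admissible matrices}
We treat $W_n$ and the matrices \eqref{eq:PM} together.

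\begin{Def}
A sequence of $n\times n$ Hermitian matrices $W$ is \emph{admissible} if the following holds for some constant $K\ge1$. The entries on and above the diagonal are independent and symmetrically distributed, and the diagonal entries are Gaussian, possibly zero. There are real symmetric matrices $P,Q$, with $P$ stochastic and $|Q_{xy}|\le P_{xy}\le K/n$, such that
\[
\E[W_{xy}W_{x'y'}]=P_{xy}\one\{(x',y')=(y,x)\}+Q_{xy}\one\{(x',y')=(x,y)\}.
\]
Every joint cumulant of order $2p\ge4$ of the variables $W_{xy},W_{yx}$ has modulus at most $(2p)!\,(K/n)^p$.
\end{Def}

Since $P$ is stochastic,
\begin{equation}\label{eq:power}
|(Q^w)_{xy}|\le(P^w)_{xy}\le K/n,\qquad w\ge1 .
\end{equation}
The matrix \eqref{eq:PM} is admissible with $P=\one\one^\top/n$ and $Q=\rho_nP$. The matrix $W_n$ is admissible with $Q=-P$ and $4K^2$ in place of $K$. Indeed, $|\E e^{z\eps_{k\ell}}-1|\le\sqrt2-1$ for complex $|z|\le1/(2K)$, so Cauchy's estimate bounds the $j$th cumulant of $\eps_{k\ell}$ by $j!\,(2K)^j$.

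In the rest of this appendix and in Appendix~\ref{app:edge}, $W$ is admissible and has eigenvalues $\xi_1\ge\dots\ge\xi_n$.

\subsection{Test polynomials}
Define the Chebyshev polynomials by $\sT_\ell(2\cos\vartheta)=2\cos\ell\vartheta$ and $\sU_\ell(2\cos\vartheta)=\sin((\ell+1)\vartheta)/\sin\vartheta$. Put $L=\lfloor n^{1/3}\log n\rfloor$ and
\[
p_b(\ell)=\frac{e^{-\ell^2/(4b)}}{\sqrt{4\pi b}},\qquad f_b=p_b(0)+\sum_{\ell=1}^Lp_b(\ell)\sT_\ell,\qquad Z_b=\Tr f_b(W).
\]
Let $\vartheta_0=n^{-1/3}(\log n)^{1/4}$ and fix $t>0$. Poisson summation gives
\begin{equation}\label{eq:poisson}
f_b(2\cos\vartheta)=\sum_{|\ell|\le L}p_b(\ell)e^{\ii\ell\vartheta}=\sum_{j\in\mathbb Z}e^{-b(\vartheta-2\pi j)^2}+O(n^{-2}),
\end{equation}
uniformly for $1\le b\le tn^{2/3}$ and $|\operatorname{Im}\vartheta|\le\vartheta_0$. The error bound holds because $|\ell|\vartheta_0\le\ell^2/(8b)$ for $|\ell|>L$ and large $n$.

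The even polynomial $g_b(x)=f_b(x)+f_b(-x)$ is positive and increasing on $[2,\infty)$, since $g_b(2\cosh\vartheta)$ is a positive combination of the functions $\cosh\ell\vartheta$. If $2\cos\vartheta\ge2-1/b$ with $\vartheta\in[0,\pi]$, then $b\vartheta^2\le2$. So \eqref{eq:poisson} gives, for large $n$ and the same range of $b$,
\begin{equation}\label{eq:g}
g_b(x)\ge e^{-2}\,\one\{x\ge2-1/b\}-Cn^{-2},\qquad x\in\R .
\end{equation}
Since $-W$ has the law of $W$, we also have $\E g_b(W)=2\E f_b(W)$.

\subsection{Gluings and skeletons}
Take $s$ polygons. The $i$th has $\ell_i\ge1$ cyclically numbered corners, the first of which is its \emph{root}, and a directed side from each corner to the next. A \emph{gluing} is a partition of all sides into blocks of even size, together with a choice of the relative directions of the sides in each block. Identifying the sides of each block accordingly gives a multigraph. Its edges are the blocks and its vertices are classes of corners.

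An edge $e$ has $2p_e$ sides. It is \emph{thin} if $p_e=1$ and \emph{thick} otherwise. A thin edge is a \emph{$P$-edge} if its sides run in opposite directions and a \emph{$Q$-edge} if not. The \emph{degree} of a vertex is its number of corners. It equals the sum of $p_e$ over the edge ends at that vertex.

Label the vertices by elements of $[n]$, not necessarily distinct. An edge with end labels $x,y$ receives the factor $P_{xy}$ if it is a $P$-edge and $Q_{xy}$ if it is a $Q$-edge. A thick edge receives the joint cumulant of the entries read along its sides, which vanishes if $x=y$. The \emph{weight} of a gluing is the product of these factors, summed over all labelings. By independence, symmetry and the moment--cumulant formula, $\E\prod_i\Tr W^{\ell_i}$ is the total weight of all gluings.

A \emph{fold} is a $P$-edge made of two consecutive sides of one polygon. Put $Y_\ell=\Tr\sT_\ell(W)+n\one\{\ell=2\}$, and write $\kappa$ for joint cumulants.

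\begin{lem}\label{lem:fold}
$\kappa(Y_{\ell_1},\dots,Y_{\ell_s})$ is the total weight of the connected gluings without folds.
\end{lem}

\begin{proof}
Prescribe $j_i$ disjoint pairs of consecutive sides of the $i$th polygon to be folds. The middle corner of a fold is a leaf, and summing over its label gives one because $P$ is stochastic. Deleting the prescribed folds leaves an arbitrary gluing of polygons of perimeters $\ell_i-2j_i$. The gluings that contain these folds therefore have total weight $\E\prod_i\Tr W^{\ell_i-2j_i}$.

Let $c(\ell,j)$ be the number of ways to choose $j$ disjoint pairs of consecutive sides of an $\ell$-gon. For $\ell\ge3$, the sum $\sum_j(-1)^jc(\ell,j)x^{\ell-2j}$ is the matching polynomial of the cycle, which is $\sT_\ell$. It equals $\sT_1$ for $\ell=1$ and $x^2-1=\sT_2+1$ for $\ell=2$. By inclusion--exclusion, $\E\prod_iY_{\ell_i}$ is the total weight of the gluings without folds. Weights multiply over connected components, so the cumulant is the sum over connected gluings.
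\end{proof}

A gluing without folds has no vertex of degree one. Call a vertex \emph{plain} if it meets exactly two edge ends, both thin. Each of the two corners at a plain vertex passes from one of these ends to the other. Hence the two edges are both $P$-edges or both $Q$-edges.

If all vertices of a connected gluing are plain, its graph is a cycle, and there are two cases. One polygon of perimeter $2w$ may run twice around the cycle; there is one such gluing, and its weight is $\Tr Q^w$. Or two polygons of perimeter $\ell$ may each run around it once; there are $\ell$ such gluings of weight $\Tr P^\ell$ and $\ell$ of weight $\Tr Q^\ell$.

A \emph{skeleton} is a connected gluing without folds and without plain vertices. In a connected gluing without folds that is not a cycle of plain vertices, each polygon has a corner at a vertex that is not plain. Move the roots to such corners and erase the plain vertices. This gives a skeleton $\Gamma$ and a length $w_e\ge1$ for each of its thin edges. Put $w_e=1$ for thick edges. Let $k_i$ be the perimeter of the $i$th polygon of $\Gamma$. Then $\ell_i=\ell_i(w)$ is the sum of $w_e$ over its $k_i$ sides.

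The weight $\wt(\Gamma,w)$ of the original gluing is computed on $\Gamma$, with $P^{w_e}$ or $Q^{w_e}$ on the thin edges. There are $k_i$ choices of the new root, and conversely $\ell_i$ choices of the original root. Lemma~\ref{lem:fold} thus yields
\begin{equation}\label{eq:cumulant}
\kappa(Z_{b_1},\dots,Z_{b_s})=c_s+\sum_\Gamma I(\Gamma),\qquad
I(\Gamma)=\sum_w\wt(\Gamma,w)\prod_{i=1}^s\frac{\ell_i\,p_{b_i}(\ell_i)}{k_i}\one\{\ell_i\le L\}.
\end{equation}
Here $\Gamma$ runs over skeletons with $s$ polygons, $c_s=0$ for $s\ge3$, and
\begin{equation}\label{eq:cycles}
\begin{aligned}
c_1&=n\bigl(p_{b_1}(0)-p_{b_1}(2)\bigr)+\sum_{1\le w\le L/2}p_{b_1}(2w)\Tr Q^w,\\
c_2&=\sum_{\ell=1}^L\ell\,p_{b_1}(\ell)p_{b_2}(\ell)\Tr(P^\ell+Q^\ell).
\end{aligned}
\end{equation}
If $\Gamma$ has $2N$ sides and $V$ vertices, then \eqref{eq:power} and the cumulant bound give
\begin{equation}\label{eq:weight}
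|\wt(\Gamma,w)|\le K^Nn^{V-N}\prod_e(2p_e)!\,.
\end{equation}
Let $\bar I(\Gamma)$ be $I(\Gamma)$ with the weight replaced by this bound.

\subsection{Summing over skeletons}
We use the formula for Lah numbers. Over the partitions of $[N]$ into $N-h$ blocks $B$,
\begin{equation}\label{eq:lah}
\sum\prod_B|B|!=\binom{N-1}{h}\frac{N!}{(N-h)!}\le2^NN^h .
\end{equation}

\begin{lem}\label{lem:count}
Consider gluings of $s$ polygons of arbitrary perimeters, with $2N$ sides in total and $V$ vertices.
\begin{enumerate}
\item[(i)] At most $s!\,C^NN^{N-V}$ of them are connected and have only thin edges, where $C$ is an absolute constant.
\item[(ii)] The sum of $\prod_e(2p_e)!$ over those with $N-h$ edges is at most $C_s^NN^{N-V+h}$, where $C_s$ depends only on $s$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Such a gluing is a map on a closed surface, orientable or not, with numbered faces and a distinguished directed side in each face. Choose a spanning tree and cut each of the other $N-V+1$ edges in the middle. A neighbourhood of the resulting tree is a disc. So the map is described by a plane tree with at most $2N$ edges, the set of leaves created by the cuts, a pairing of these leaves, and one twist bit for each pair. There are at most $C^N(2N)^{N-V+1}$ descriptions. The distinguished sides can be chosen in at most $(4N)^s\le s!\,e^{4N}$ ways.

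(ii) Apply (i) to each of at most $s$ components, and absorb powers of $N$ with bounded exponent into $C_s^N$. This shows that at most $C_s^NN^{N-V}$ gluings have only thin edges and at least $V$ vertices. A gluing with $V$ vertices can be refined to one of these in $\prod_e(2p_e-1)!!$ ways, by pairing the sides within each block and keeping their directions. It is recovered from a refinement by a partition of the $N$ thin edges into $N-h$ groups and one of at most $2^N$ choices of directions. Since $(2p)!=(2p-1)!!\,2^pp!$, the claim follows from \eqref{eq:lah}.
\end{proof}

Call a skeleton \emph{cubic} if all its edges are thin and all its vertices have degree three.

\begin{propo}\label{prop:dom}
Fix $s\ge1$ and $t>0$.
\begin{enumerate}
\item[(i)] For large $n$, all $1\le b_i\le tn^{2/3}$ and all $N$, the sum of $\bar I(\Gamma)$ over skeletons with $2N$ sides is at most $C^NN^{-N/120}$, where $C=C(s,t,K)$.
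\item[(ii)] Let $b_i=t_in^{2/3}$ with fixed $t_i\in(0,t]$. Then $\bar I(\Gamma)\to0$ unless $\Gamma$ is cubic. If $st\le1$, then
\begin{equation}\label{eq:small}
\limsup_{n\to\infty}\sum_\Gamma\bar I(\Gamma)\le C_K\,s!\,(st)^{3/2},
\end{equation}
where $C_K$ depends only on $K$.
\end{enumerate}
\end{propo}

\begin{proof}
The skeletons that consist of one edge with four sides and two vertices are finite in number. Each has $\bar I\le C\prod_ib_i^{-1/2}$, which is consistent with both claims. We leave them aside.

Let $\Gamma$ have $V$ vertices and $N-h$ edges, of which $a$ are thin and $a'$ are thick. Since $h=\sum_e(p_e-1)\ge a'$ and $N=a+a'+h$, we have $a+h\ge N/2$. A vertex of degree two meets a single edge end, which belongs to an edge with four sides. No edge has two such ends, by connectedness and the exclusion above. Summing the degrees gives $2N\ge3V-a'$. Together with connectedness, this shows that
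\begin{equation}\label{eq:excess}
N-V\ge\frac{a+h}3,\qquad N-V\ge h-1 .
\end{equation}

Put $b=tn^{2/3}$. We have $\ell p_{b_i}(\ell)\le e^{-\ell^2/(8b)}$ and $\sum_i\ell_i\ge2|w|$, where $|w|$ is the total length of the thin edges. Hence, for $a\ge1$,
\begin{equation}\label{eq:length}
\sum_w\prod_i\ell_ip_{b_i}(\ell_i)\le\sum_we^{-|w|^2/(2sb)}\le\int_0^\infty\frac{u^{a-1}}{(a-1)!}e^{-u^2/(2sb)}\,du\le\Bigl(\frac{Csb}{a}\Bigr)^{a/2},
\end{equation}
with $C$ absolute. With the restrictions $\ell_i\le L$, the sum is also at most $\binom{sL}{a}\le(esL/a)^a$, and it is empty unless $N\le sL$. For $a=0$ it is at most one. Now use $(N/a)^a\le e^N$ and Lemma~\ref{lem:count}(ii). The skeletons with given $(N,V,h,a)$ contribute at most $C^NB$, where
\[
B=\Bigl(\frac Nn\Bigr)^{N-V}N^h\min\Bigl\{\frac{n^{1/3}}{\sqrt N},\frac LN\Bigr\}^a .
\]

If $N\le n^{2/9}$, the first inequality in \eqref{eq:excess} gives
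\[
B\le N^{-a/6}(N^4/n)^{h/3}\le N^{-(a+h)/6}\le N^{-N/12}.
\]
If $n^{2/9}<N\le sL$, the average of the two inequalities is $N-V\ge a/6+2h/3-1/2$, so
\[
B\le n^{1/2}\bigl(LN^{-5/6}n^{-1/6}\bigr)^a\bigl(N^{5/3}n^{-2/3}\bigr)^h .
\]
The two brackets are at most $n^{-1/54}\log n$ and $Cn^{-1/9}(\log n)^{5/3}$. For large $n$ both are below $n^{-1/60}$, and $n^{1/2}\le2^N$. Thus $B\le2^NN^{-N/120}$. Summing over the $O(N^3)$ values of $(V,h,a)$ proves (i).

For a fixed skeleton, \eqref{eq:length} gives $\bar I(\Gamma)=O(n^{V-N+a/3})$. By \eqref{eq:excess} this tends to zero unless $h=0$ and $3V=2N$, that is, unless $\Gamma$ is cubic. By Lemma~\ref{lem:count}(i) and \eqref{eq:length}, the cubic skeletons with $N$ edges contribute at most $s!\,(CK)^N(st)^{N/2}N^{-N/6}$, with $C$ absolute. They exist only for $N\ge3$. Dominated convergence, justified by (i), gives \eqref{eq:small}.
\end{proof}

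\section{The edge of the noise spectrum}\label{app:edge}

Write $Z(t)=Z_{tn^{2/3}}$. For $b=tn^{2/3}$ we have
\begin{equation}\label{eq:elem}
\begin{gathered}
n\bigl(p_b(0)-p_b(2)\bigr)\to\frac1{2\sqrt\pi\,t^{3/2}},\qquad \sum_{w\ge1}p_b(2w)\le\frac14,\\
\sum_{\ell\ge1}\ell\,p_b(\ell)^2\to\int_0^\infty u\,p_t(u)^2\,du=\frac1{4\pi}.
\end{gathered}
\end{equation}
The traces in \eqref{eq:cycles} are bounded by \eqref{eq:power}. So Proposition~\ref{prop:dom} shows that every moment of $Z(t)$ is bounded in $n$.

\subsection{Subsequential limits}

\begin{lem}\label{lem:subseq}
Every subsequence has a further subsequence along which
\[
\bigl(n^{2/3}(\xi_j-2)\bigr)_{j\ge1}\Rightarrow\chi
\]
for some real random sequence $\chi$, and all joint moments of the $Z(t)$, $t>0$, converge to those of $\zeta_t=\sum_je^{t\chi_j}$. These moments determine the law of $\chi$.
\end{lem}

\begin{proof}
Let $\Omega=\{\|W\|\le2\cosh\vartheta_0\}$ and $b=n^{2/3}$. Outside $\Omega$, the monotonicity of $g_b$, \eqref{eq:poisson} and \eqref{eq:g} give $\Tr g_b(W)\ge e^{\sqrt{\log n}}-o(1)$. We always have $\Tr g_b(W)\ge-C/n$, and $\E\Tr g_b(W)=2\E Z(1)$ is bounded. Hence $\P(\Omega)\to1$.

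Write each nonnegative eigenvalue as $\xi_j=2\cos\vartheta_j$ with $\vartheta_j\in[0,\pi/2]\cup\ii\R_+$, and put $y_j=-n^{2/3}\vartheta_j^2$. This is an increasing function of $n^{2/3}(\xi_j-2)$, which tends to the identity locally uniformly. Let $\nu_n=\one_\Omega\sum_j\delta_{y_j}$. By \eqref{eq:poisson},
\[
\int e^{ty}\,d\nu_n=Z(t)\one_\Omega+O(n^{-1}),
\]
and this differs from $Z(t)$ by $o(1)$ in every $L^p$. The $\nu_n$ are therefore tight in the vague topology. Let $\nu$ be a subsequential limit. The bound
\[
e^{ty}\one\{|y|>A\}\le e^{-tA/2}\bigl(e^{ty/2}+e^{3ty/2}\bigr)
\]
shows that no points escape to $+\infty$, and that the integrals converge jointly to $\zeta_t=\int e^{ty}d\nu$. Their moments converge by uniform integrability.

By \eqref{eq:cumulant}, \eqref{eq:small} and \eqref{eq:elem}, as $t\downarrow0$ we have $\E\zeta_t\to\infty$ while $\Var\zeta_t$ stays bounded. So $\zeta_t\to\infty$ in probability, and $\nu$ has infinitely many points almost surely. Listing them in decreasing order gives $\chi$ and the asserted convergence.

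The function $\E\prod_{i\le s}\zeta_{t_i}$ is the Laplace transform of $\E\nu^{\otimes s}$. These functions therefore determine the joint moments of the counts $\nu([-A,\infty))$, $A\in\R$. Take $t=1/k$. By \eqref{eq:small} and \eqref{eq:elem}, the cumulant of $\zeta_t$ of any order $s\le k$ has modulus at most $Ck^{3/2}s!$, with $C$ independent of $k$ and $s$. Then \eqref{eq:lah} gives
\[
\E\bigl[\nu([-A,\infty))^k\bigr]\le e^A\,\E\zeta_{1/k}^k\le e^A(Ck^{3/2})^k .
\]
So the square root of each count has all exponential moments. Attach independent fair signs to the square roots of finitely many counts. The resulting vector has a finite moment generating function, and its moments are determined by those of the counts. This determines the law of $\nu$.
\end{proof}

\subsection{Identification of the limit}

\begin{Def}
An admissible sequence has \emph{type} $\tau\in[0,\infty]$ if the following holds. There are numbers $\rho,\rho',\rho''\in[0,1]$, a real vector $\varphi$ and matrices $A,B$, all depending on $n$, such that $n^{1/3}(1-\rho)\to\tau$, $\sum_x\varphi_x^2=n$, the entries of $\varphi,A,B$ are uniformly bounded, and
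\begin{equation}\label{eq:type}
\begin{aligned}
n(P^w)_{xy}&=1+(-\rho')^wA_{xy}+o(1),\\
n(Q^w)_{xy}&=\rho^w\varphi_x\varphi_y+(-\rho'')^wB_{xy}+o(1),
\end{aligned}
\end{equation}
uniformly in $x,y$ and $w\ge\delta n^{1/3}$, for every $\delta>0$.
\end{Def}

The matrices \eqref{eq:PM} have type $\tau$, with $\varphi=\one$ and $A=B=0$.

\begin{lem}\label{lem:type}
Under Assumption~\ref{ass:noise}, if $\tau_n^+\to\infty$ and $\tau_n^-\to\tau$, then $W_n$ has type $\tau$.
\end{lem}

\begin{proof}
Let $\psi_j$ be real orthonormal eigenvectors of $P$, with $\psi_1=\one/\sqrt n$. Since $\sum_j\gamma_j^2\psi_j(x)^2=(P^2)_{xx}\le K/n$, for $J\subset[n]$ and $w\ge2$ we have
\begin{equation}\label{eq:fast}
n\Bigl|\sum_{j\in J}\gamma_j^w\psi_j(x)\psi_j(y)\Bigr|\le K\max_{j\in J}|\gamma_j|^{w-2}.
\end{equation}
If $\tau=\infty$, take $J=\{2,\dots,n\}$. Then $n(P^w)_{xy}=1+o(1)$ and $n(Q^w)_{xy}=(-1)^w+o(1)$, which is \eqref{eq:type} with $\rho=0$.

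Let $\tau<\infty$. We first show that only one eigenvalue is close to $-1$. Take a unit vector $\psi$ in the span of $\psi_{n-1}$ and $\psi_n$, and let $|\psi|$ be its entrywise modulus. Then
\[
-\gamma_{n-1}\le-\psi^\top P\psi\le|\psi|^\top P|\psi|\le1-(1-\gamma_2)\bigl(1-\|\psi\|_1^2/n\bigr).
\]
The average of $\|\psi\|_1$ over the unit circle of this plane is
\[
\frac2\pi\sum_x\bigl(\psi_{n-1}(x)^2+\psi_n(x)^2\bigr)^{1/2}\le\frac2\pi\sqrt{2n}.
\]
Hence $1+\gamma_{n-1}\ge(1-8/\pi^2)(1-\gamma_2)\gg n^{-1/3}$.

Put $\rho=-\gamma_n$ and $\varphi=\sqrt n\,\psi_n$. Then $\rho\to1$ and $\varphi_x^2\le K/\rho^2$. Using \eqref{eq:fast} with $J=\{2,\dots,n-1\}$, and $Q=-P$, we obtain
\[
n(P^w)_{xy}=1+(-\rho)^w\varphi_x\varphi_y+o(1),\qquad n(Q^w)_{xy}=\rho^w\varphi_x\varphi_y+(-1)^w+o(1).\qedhere
\]
\end{proof}

For a cubic skeleton with $N$ edges and $u\in\R_+^N$, put $\Phi(u)=\prod_i\ell_i(u)p_{t_i}(\ell_i(u))/k_i$. Let $q(u)$ be the sum of $u_e$ over the $Q$-edges, and define
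\[
J_\tau(\Gamma)=\int_{\R_+^N}e^{-\tau q(u)}\Phi(u)\,du ,
\]
with the convention $\infty\cdot0=0$.

\begin{propo}\label{prop:limit}
If $W$ has type $\tau$, then
\begin{equation}\label{eq:limit}
\kappa\bigl(Z(t_1),\dots,Z(t_s)\bigr)\longrightarrow c_s^\tau+\sum_{\Gamma\ \mathrm{cubic}}J_\tau(\Gamma),
\end{equation}
where $c_s^\tau=0$ for $s\ge3$ and
\[
c_1^\tau=\frac1{2\sqrt\pi\,t_1^{3/2}}+\int_0^\infty p_{t_1}(2u)e^{-\tau u}du,\qquad
c_2^\tau=\int_0^\infty u\,p_{t_1}(u)p_{t_2}(u)(1+e^{-\tau u})\,du .
\]
Consequently $(n^{2/3}(\xi_j-2))_{j\ge1}$ converges in distribution, and the limit $\chi^\tau$ depends only on $\tau$.
\end{propo}

\begin{proof}
By Proposition~\ref{prop:dom} we may pass to the limit term by term in \eqref{eq:cumulant}, and only cubic skeletons remain. For such a skeleton $V-N=-N/3$, so
\[
I(\Gamma)=n^{-N/3}\sum_{w:\ \max\ell_i\le L}\Phi(n^{-1/3}w)\,\Bigl\langle\prod_en(R_e^{w_e})_{x_ey_e}\Bigr\rangle .
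\]
Here $R_e$ is $P$ or $Q$, the labels $x_e,y_e$ are those of the ends of $e$, and $\langle\cdot\rangle$ is the average over labelings. This average is at most $K^N$ in modulus, and $\Phi$ is smooth with Gaussian decay. We may therefore restrict the sum to $n^{-1/3}w\in[\delta,1/\delta]^N$, and let $\delta\to0$ after $n\to\infty$. On this box the cutoff $L$ plays no role for large $n$. Insert \eqref{eq:type} and expand the product. The error terms contribute $o(1)$.

Consider a term in which some edge $e$ carries $(-\rho')^{w_e}$ or $(-\rho'')^{w_e}$. Fix the labels and the other lengths. The sums of this factor over intervals of integers are bounded by one, and $\Phi$ has bounded variation in $u_e$. By Abel summation the sum over $w_e$ is $O(1)$. The term is therefore $O(n^{-1/3})$.

One term remains. In it each $P$-edge carries $1$ and each $Q$-edge carries $\rho^{w_e}\varphi_{x_e}\varphi_{y_e}$. At every vertex as many sides enter as leave. The end of a $P$-edge has one side of each kind, while the end of a $Q$-edge has two of the same kind. So a vertex of degree three meets zero or two ends of $Q$-edges. The average over its label is then $1$ or $n^{-1}\sum_x\varphi_x^2=1$. What is left is a Riemann sum with the factor $\rho^{q(w)}$, and it converges to $J_\tau(\Gamma)$.

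The same argument applies to the sums in \eqref{eq:cycles}. The non-oscillating parts of $\Tr P^w$ and $\Tr Q^w$ are $1$ and $\rho^w$, which gives $c_s\to c_s^\tau$. This proves \eqref{eq:limit}. By Lemma~\ref{lem:subseq}, all subsequential limits of all sequences of type $\tau$ have the same law.
\end{proof}

\subsection{The right tail: proof of Theorem~\ref{thm:cross}(ii)}
We use Kasahara's Tauberian theorem \citep[Theorem~4.12.7]{BGT} in the following form. For a random variable $Y$ with $\E e^{tY}<\infty$ for all $t>0$,
\begin{equation}\label{eq:kasahara}
\log\P(Y>x)\sim-\tfrac23x^{3/2}\quad(x\to\infty)\qquad\Longleftrightarrow\qquad\log\E e^{tY}\sim\tfrac13t^3\quad(t\to\infty).
\end{equation}
Let $\mathcal M_\tau(t)=\E\zeta_t$ for the sequence $\chi^\tau$. For $t>1$ we have $e^{t\chi_1^\tau}\le\zeta_t\le e^{(t-1)\chi_1^\tau}\zeta_1$, and $\zeta_1$ has all moments. H\"older's inequality gives, for every $p>1$,
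\[
\E e^{t\chi_1^\tau}\le\mathcal M_\tau(t)\le C_p\bigl(\E e^{p(t-1)\chi_1^\tau}\bigr)^{1/p}.
\]
Since $p$ can be arbitrarily close to one, the two statements in \eqref{eq:kasahara} for $Y=\chi_1^\tau$ are equivalent to $\log\mathcal M_\tau(t)\sim t^3/3$. They hold for $\tau=0$, by the known tail of $F_1$.

Let $\tau<\infty$, and consider \eqref{eq:limit} with $s=1$. Apart from $(2\sqrt\pi\,t^{3/2})^{-1}$, each term is an integral of $p_t(\ell)e^{-\tau q}$, where $0\le q\le\ell/2$, against a positive measure that depends on neither $t$ nor $\tau$. For $\delta\in(0,1)$,
\[
\frac{p_t(\ell)e^{-\tau\ell/2}}{p_{(1-\delta)t}(\ell)}\ge\sqrt{1-\delta}\,\exp\Bigl(\frac{\delta\ell^2}{4t}-\frac{\tau\ell}2\Bigr)\ge\sqrt{1-\delta}\,e^{-\tau^2t/(4\delta)} .
\]
It follows that
\[
(1-\delta)^{3/2}e^{-\tau^2t/(4\delta)}\mathcal M_0((1-\delta)t)\le\mathcal M_\tau(t)\le\mathcal M_0(t).
\]
Letting $t\to\infty$ and then $\delta\to0$ gives $\log\mathcal M_\tau(t)\sim t^3/3$. \qed

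\section{Adding the signal}\label{app:signal}

Here Assumptions~\ref{ass:noise} and~\ref{ass:signal} hold, and $W=W_n$.

\subsection{Spectral measures}
For a deterministic unit vector $v\in\C^n$, define the probability measure $\mu_v$ by $\int f\,d\mu_v=v^*f(W)v$. Let $\mu_{\rm sc}$ be the semicircle law on $[-2,2]$.

\begin{lem}\label{lem:iso}
For large $n$, uniformly in $v$ and in $\eta\in[n^{-2/3},1]$,
\begin{equation}\label{eq:iso}
\E\mu_v([2-\eta,\infty))\le C\eta^{3/2}.
\end{equation}
Moreover $\mu_v\to\mu_{\rm sc}$ weakly in probability, for every sequence of vectors $v$.
\end{lem}

\begin{proof}
Conjugation by a diagonal matrix of signs preserves the law of $W$, so $\E f(W)$ is diagonal for every polynomial $f$. Put $D_\ell(x)=\E\sU_\ell(W)_{xx}$. Let $R_\ell(x)$ be the total weight of the gluings of one $\ell$-gon without folds, with the label of the root fixed to $x$.

The matching polynomial of the path with $\ell$ vertices is $\sU_\ell$. As in Lemma~\ref{lem:fold}, $D_\ell(x)$ is therefore the total weight, with root label $x$, of the gluings that have no fold at a corner other than the root. Deleting a fold at the root gives $D_\ell=R_\ell+PD_{\ell-2}$ for $\ell\ge3$, while $D_\ell=R_\ell$ for $\ell=1,2$. Hence
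\begin{equation}\label{eq:DR}
\|D_\ell\|_\infty\le\sum_{1\le j\le\ell,\ j\equiv\ell\ (\mathrm{mod}\ 2)}\|R_j\|_\infty,\qquad\ell\ge1 .
\end{equation}

Fixing the root label multiplies the bound \eqref{eq:weight} by at most $K/n$. Indeed, a root that is not plain removes one summation, and a plain root splits one factor bounded by $K/n$ into two. A cycle has weight $(Q^w)_{xx}$, of modulus at most $K/n$. By Proposition~\ref{prop:dom}(i), $\sum_{j=1}^Lp_b(j)\|R_j\|_\infty\le C/n$ for $1\le b\le n^{2/3}$.

Let $\tilde p(\ell)=p_b(\ell)\one\{\ell\le L\}$. Since $\sT_\ell=\sU_\ell-\sU_{\ell-2}$, we have $f_b=\sum_{\ell\ge0}(\tilde p(\ell)-\tilde p(\ell+2))\sU_\ell$, with nonnegative coefficients. Inserting \eqref{eq:DR} and telescoping gives
\[
|\E f_b(W)_{xx}|\le p_b(0)-p_b(2)+\sum_{j=1}^Lp_b(j)\|R_j\|_\infty\le Cb^{-3/2}.
\]
Now \eqref{eq:g} with $b=1/\eta$ proves \eqref{eq:iso}.

For fixed $\ell\ge1$ the same bounds give $\|D_\ell\|_\infty=O(1/n)$. The $\sU_\ell$ are the orthogonal polynomials of $\mu_{\rm sc}$, so $\E\mu_v\to\mu_{\rm sc}$. It remains to show that $\Var(v^*Gv)\to0$ for $G=(W-z)^{-1}$ and fixed nonreal $z$.

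Let $W'$ be an independent copy of $W$, and put $\Delta=\max_{x,y}|W_{xy}-W'_{xy}|$. Let $G'$ be the resolvent after the pair $\{x,y\}$ has been resampled from $W'$. By the resolvent identity,
\[
|v^*(G-G')v|\le\Delta\bigl(|(G^*v)_x||(G'v)_y|+|(G^*v)_y||(G'v)_x|\bigr),\qquad\|G'v-Gv\|\le C\Delta .
\]
The Efron--Stein inequality gives $\Var(v^*Gv)\le C\E(\Delta^2+n\Delta^4)$. This tends to zero because $\E\Delta^4=O(n^{-2}\log^4n)$.
\end{proof}

\subsection{Eigenvalue sticking}
Write $\ii S_n=U\Theta U^*$, where $\Theta=\operatorname{diag}(\theta_1,\dots,\theta_r,-\theta_1,\dots,-\theta_r)$ and $U$ has orthonormal columns $(u_j\mp\ii v_j)/\sqrt2$. For real $E$ outside the spectrum of $W$, put $M(E)=U^*(E-W)^{-1}U$. Let $n_+$ denote the number of positive eigenvalues. The two Schur complements of
\[
\begin{pmatrix}W-E&U\\U^*&-\Theta^{-1}\end{pmatrix}
\]
are $H_n-E$ and $M(E)-\Theta^{-1}$. Additivity of inertia gives
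\begin{equation}\label{eq:inertia}
\#\{j:\lambda_j>E\}=\#\{j:\xi_j>E\}+n_+\bigl(M(E)-\Theta^{-1}\bigr)-r .
\end{equation}

\begin{lem}\label{lem:stick}
For every fixed $j\ge1$, $n^{2/3}(\lambda_{m+j}-\xi_j)\to0$ in probability.
\end{lem}

\begin{proof}
Let $J$ be a bounded interval of positive length, and put $A=1+2\sup_{x\in J}|x|$. Summing \eqref{eq:iso} over a basis shows that the expected number of eigenvalues of $W$ above $2-An^{-2/3}$ is bounded. Averaging over $x\in J$, we find deterministic $x_n\in J$ such that $E_n=2+x_nn^{-2/3}$ is at distance at least $n^{-5/6}$ from the spectrum of $W$, with probability $1-O(n^{-1/6})$.

Fix a small $\eta>0$ and split $\int(E_n-y)^{-1}d\mu_v(y)$ into three parts. By \eqref{eq:iso}, the range $y\ge2-An^{-2/3}$ contributes $n^{5/6}O_\P(n^{-1})$. In the range $2-\eta<y<2-An^{-2/3}$ we have $E_n-y\ge(2-y)/2$. A dyadic decomposition and \eqref{eq:iso} bound the expectation of this part by $C\sqrt\eta$. The remaining part converges in probability to $\int_{y\le2-\eta}(2-y)^{-1}d\mu_{\rm sc}(y)$, which tends to $1$ as $\eta\to0$.

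Thus $v^*(E_n-W)^{-1}v\to1$ in probability, and $M(E_n)\to I_{2r}$ by polarization. The matrix $I_{2r}-\Theta^{-1}$ is invertible and has $r+m$ positive eigenvalues. By \eqref{eq:inertia}, with probability tending to one, $\lambda_{m+j}>E_n$ if and only if $\xi_j>E_n$. Apply this to finitely many short intervals $J$ that cover a long interval. Since $n^{2/3}(\xi_j-2)$ is tight by Lemma~\ref{lem:subseq}, the claim follows.
\end{proof}

\subsection{Proofs of the results in Section~\ref{sec:results}}\label{app:main}

\begin{proof}[Proof of Proposition~\ref{prop:first}]
The convergence in Lemma~\ref{lem:iso} holds for every sequence $v$, so it is uniform in $v$. Averaging over a basis gives the semicircle law for $W$, and a perturbation of fixed rank does not change it. Tightness follows from Lemmas~\ref{lem:subseq} and~\ref{lem:stick}.

For fixed $E>2$ we have $\P(\xi_1<(2+E)/2)\to1$, and hence $M(E)\to\frac12(E-\sqrt{E^2-4})I_{2r}$ in probability. Suppose that $E$ is none of the numbers $\theta_j+\theta_j^{-1}$. By \eqref{eq:inertia}, with probability tending to one, $H_n$ has exactly $\#\{j\le m:\theta_j+\theta_j^{-1}>E\}$ eigenvalues above $E$. This gives the outlier limits.
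\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cross} and Remark~\ref{rmk:sym}]
Part (i) follows from Lemma~\ref{lem:type}, Proposition~\ref{prop:limit} and Lemma~\ref{lem:stick}. Part (ii) was proved above. In (iii), sufficiency is the case $\tau=\infty$ of (i). If $\tau_n^-\not\to\infty$, then $\tau_n^-\to\tau<\infty$ along a subsequence. There $\Lambda_1\Rightarrow\chi_1^\tau$, whose law is not $F_2$ by (ii).

The matrix in Remark~\ref{rmk:sym} is admissible with $Q=P$. Along any subsequence on which $\tau_n^-$ converges in $[0,\infty]$, the expansion of $P^w$ in the proof of Lemma~\ref{lem:type} shows that it has type $0$, with $\rho=1$ and $\varphi=\one$ in \eqref{eq:type}. Proposition~\ref{prop:limit} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
Sufficiency follows from Theorem~\ref{thm:cross}(i). Suppose that $\min(\tau_n^+,\tau_n^-)\le A$ along a subsequence. Pass to a further subsequence as in Lemma~\ref{lem:subseq}. By Lemma~\ref{lem:stick}, $(\Lambda_j)$ converges along it to the sequence $\chi$ of that lemma.

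Since $Q=-P$, we have $\Tr(P^\ell+Q^\ell)=0$ for odd $\ell$. For even $\ell$,
\[
\Tr(P^\ell+Q^\ell)=2\sum_j\gamma_j^\ell\ge2\bigl(1+(1-An^{-1/3})^\ell\bigr).
\]
By \eqref{eq:cumulant}, \eqref{eq:cycles} and \eqref{eq:small}, for $t\le1/2$,
\[
\Var\sum_je^{t\chi_j}\ge\int_0^\infty u\,p_t(u)^2(1+e^{-Au})\,du-Ct^{3/2}.
\]
The right side tends to $1/(2\pi)$ as $t\downarrow0$. For $\chi^\infty$, the same variance tends to $1/(4\pi)$, by \eqref{eq:limit} and \eqref{eq:small}. So $\chi$ and $\chi^\infty$ have different laws.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:test}]
The variable $n^{-1}\Tr W^2=2n^{-2}\sum_{k<\ell}\eps_{k\ell}^2$ has mean $1+O(n^{-1})$ and variance $O(n^{-2})$. Since $\|W\|=O_\P(1)$, the signal and the trimming change it by $O_\P(n^{-1})$. The test statistic is therefore $\Lambda_1+o_\P(1)$, and the case $\tau=\infty$ follows. In general, let $x_\alpha$ be the critical value. The lower and upper limits of the rejection probability lie between $\P(\chi_1^\tau>x_\alpha)$ and $\P(\chi_1^\tau\ge x_\alpha)$. By Theorem~\ref{thm:cross}(ii), $\log\alpha\sim-\frac43x_\alpha^{3/2}$. For $\tau<\infty$, the logarithms of both bounds are asymptotic to $-\frac23x_\alpha^{3/2}$.
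\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:two}]
Under the first inequality, $1+\gamma_j^2\le\Tr P^2\le2-\delta_n$ for $j\ge2$. Under the second, $P-\delta_n(\one\one^\top-I)/n$ has nonnegative entries and row sums $1-\delta_n+\delta_n/n$. Hence $|\gamma_j|\le1-\delta_n+2\delta_n/n$ for $j\ge2$. In both cases Theorem~\ref{thm:iff} applies.

For the example, split $[n]$ into two equal groups. Put $nP_{k\ell}=cn^{-1/3}$ within the groups and $nP_{k\ell}=2-cn^{-1/3}$ between them. Then $\gamma_2=0$ and $\tau_n^-=c$, and Theorem~\ref{thm:cross} applies.
\end{proof}

\end{document}
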